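# Learning Hamiltonians under Unknown Dissipation with Bell-Pair Codes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Hamiltonian learning for a sparse open quantum system whose Hamiltonian and dissipator are both unknown. Romanov et al. proved that the Hamiltonian disjoint from the dissipator (HDD) can be learned to accuracy $\varepsilon$ in total evolution time $\widetilde O(M^2/\varepsilon)$, where $M$ is the sparsity. Their proof uses two recursions that learn and suppress terms one scale at a time. We give a short, self-contained proof that needs neither. Its main ingredient is a single lemma: parity checks on Bell pairs can isolate one Hamiltonian term while correcting the noise. The resulting algorithm uses only Clifford operations and $n+1$ ancillas, and it lowers the evolution time to $O(M\log^2(2M/\delta)/\varepsilon)$ for failure probability $\delta$.

## I. Introduction

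The cost of learning a Hamiltonian from its dynamics is commonly measured by the total time for which the system evolves. For closed systems, accuracy $\varepsilon$ is attainable in time proportional to $1/\varepsilon$, the Heisenberg limit [2]. This remains true when the Pauli terms present in the Hamiltonian are unknown [3–5]. Markovian noise generally raises the cost to $1/\varepsilon^2$. Quantum error correction (QEC) can restore the better scaling, but the standard constructions take a description of the noise as input [6, 7].

Romanov et al. [1] removed this requirement. They showed that every Hamiltonian coefficient outside a set determined by the dissipator, its *footprint*, can be learned at the Heisenberg limit with no structural knowledge beyond sparsity. Their algorithm runs one recursion over dissipative rates and another over Hamiltonian strengths. The analysis involves three reshaping maps, padded stabilizer codes, physical and logical twirling, rate calibration, a martingale test, and a quantum-jump expansion. To our knowledge it is the only proof of the theorem. How much of it is needed?

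In this work, we show that one reshaping map and elementary probability suffice. Three changes account for the simplification.

1. **Isolate one term.** A random code that preserves a given Hamiltonian term also suppresses *all the others*, known or not, with probability at least $1/2$. Strong terms therefore need not be learned before weak ones. This is Valiant–Vazirani isolation [8], which Abbas et al. [5] introduced to noiseless Hamiltonian learning.
2. **Put the code on the Bell pairs.** Checks that act on both halves of the Bell pairs commute automatically and stabilize the initial state. Padding and postselection disappear. A two-dimensional code of the same kind replaces logical twirling.
3. **Find the noise by counting.** A histogram of Bell outcomes identifies the heavy dissipator terms. Ref. [1] sketches this option in a footnote, and we prove the version we need.

Appendix A discusses related work. Appendices B–E contain the complete proof, which imports only the Chernoff and Hoeffding inequalities and basic facts about quantum channels.

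## II. Overview of Results

Let $\mathcal P=\{I,X,Y,Z\}^{\otimes n}$. We have black-box access to $e^{t\mathcal L}$ for the $n$-qubit Lindbladian

$$
\mathcal L=\sum_{P\in\mathcal S_H}h_P\,\mathcal H_P+\sum_{Q,R\in\mathcal S_D}a_{QR}\,\mathcal D_{QR}, \tag{1}
$$

$$
\mathcal H_P(\rho)=-i[P,\rho],\qquad \mathcal D_{QR}(\rho)=Q\rho R-\tfrac12\{RQ,\rho\}.
$$

The supports $\mathcal S_H,\mathcal S_D\subseteq\mathcal P\setminus\{I\}$ are unknown. The $h_P$ are real, the matrix $a$ is positive semidefinite, and all coefficients have modulus at most $1$. Coefficients outside the supports are zero. The learner knows a positive integer $M\ge|\mathcal S_H|+|\mathcal S_D|^2$.

Following [1], define the dissipator footprint and the HDD sector by

$$
\mathfrak D=\mathcal S_D\cup\{QR:\ Q,R\in\mathcal S_D,\ Q\ne R\},\qquad \mathcal S_{\rm HDD}=\mathcal S_H\setminus\mathfrak D .
$$

Products used as Pauli labels are understood up to phase.

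**Heisenberg-limited learning.** Our main result is Result 1 of [1], with $M^2$ improved to $M$.

> **Result 1 (Ansatz-free HDD Hamiltonian learning).** With high probability, every $h_P$ with $P\in\mathcal S_{\rm HDD}$ can be estimated to additive error $\varepsilon$ in total evolution time $\widetilde O(M/\varepsilon)$. Clifford operations, $n+1$ noiseless ancillas, and $\mathrm{poly}(n,M,1/\varepsilon)$ classical processing suffice.

The formal statement is Theorem E.1. It matches or improves each guarantee in [1, Theorem E.13 and Corollary E.14].

| Resource | Ref. [1] | This work |
|---|---|---|
| Total evolution time | $\widetilde O(M^2/\varepsilon)$ | $\widetilde O(M/\varepsilon)$ |
| Shortest query | $\Omega(\varepsilon/M^3)$ | $\Omega(\varepsilon/M^3)$ |
| Ancillas | $n+O(\log M)$ | $n+1$ |
| Experiments | $\widetilde O(M^3)$ | $\widetilde O(M)$ |
| Classical cost | $\widetilde O((M^6+nM^5+n^2M^4)/\varepsilon^2)$ | $\widetilde O(nM^4/\varepsilon^2)$ |

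The last two entries for [1] count its Hamiltonian stage alone.

**Finite-resolution extension.** The same algorithm also gives Result 4 of [1], again in time $\widetilde O(M/\varepsilon)$. That result covers terms in the weak part of the footprint under a balance condition on $a$; see Corollary E.4. We do not revisit the lower bound, the full Lindbladian learner, or the ancilla-reduced variant of [1].

## III. QEC Lindbladian Reshaping

Pair each system qubit with an ancilla. The Bell basis $\{|\Phi_Q\rangle\}$ of the $2n$ qubits is labeled by $Q\in\mathcal P$, and a Pauli error multiplies the label. Every subgroup $V\subseteq\mathcal P$ defines a stabilizer code $\operatorname{span}\{|\Phi_Q\rangle:Q\in V\}$. Its syndrome reveals the coset of $V$ that contains the label.

Suppose that $P\notin\mathfrak D$ lies in $V$ and that no other element of $\mathcal S_H\cup\mathfrak D$ does. Frequent syndrome measurements then cancel every other Hamiltonian term and every off-diagonal dissipator term. The remaining Pauli jumps have distinct nonzero syndromes, so a list of the heavy ones is enough to undo them. Up to a small error, the state rotates in a plane:

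$$
|\Phi_I\rangle\ \longmapsto\ |\psi_t\rangle=\cos(h_Pt)\,|\Phi_I\rangle-i\sin(h_Pt)\,|\Phi_P\rangle . \tag{2}
$$

For example, take one qubit with Hamiltonian $h_ZZ+h_YY$ and bit-flip noise, and let $V=\{I,Z\}$. The code is spanned by $|00\rangle$ and $|11\rangle$, as in early work on error-corrected sensing [10]. Measuring $Z\otimes Z$ freezes the $Y$ term, the recovery $X$ undoes each flip, and $h_ZZ$ survives. Lemma C.1 proves the general statement.

## IV. Dissipator Structure Learning

To obtain the list of heavy jumps, take $V=\{I\}$, so that the syndrome is the entire Bell label. After a short step $\tau$, a label $Q\ne I$ appears with probability close to $a_{QQ}\tau$. We record it, undo it, and repeat. After time $\widetilde O(1/\eta)$, the frequent labels include all jumps of rate at least $\eta$ and nothing outside $\mathcal S_D$ (Lemma D.1). We take $\eta=\Theta(\varepsilon/M)$, so that unlisted jumps are unlikely during a run of length $O(1/\varepsilon)$.

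## V. Hamiltonian Learning

Both remaining steps read off Eq. (2).

To find the terms, we define $V$ by about $\log_2(2M)$ random checks. A given HDD term is isolated with probability $\Omega(1/M)$. If $|h_P|>\varepsilon$, a Bell measurement at a random time of order $1/\varepsilon$ then returns $P$ with constant probability. Hence $\widetilde O(M)$ independent trials find every such term (Lemma E.2).

To estimate a candidate $P$, we take $V=\{I,P\}$, which always isolates it. Phase estimation on this one logical qubit gives $h_P$ in time $\widetilde O(1/\varepsilon)$ (Lemma E.3). The learner never needs to know which random trials achieved isolation.

## VI. Conclusion and Outlook

Heisenberg-limited learning under unknown sparse dissipation follows from one error-correction loop, run with a trivial, a random, and a two-element subgroup. The evolution time matches, up to logarithms, the bounds of [4, 5] for noiseless sparse Hamiltonians. We leave two questions open.

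**Dependence on sparsity.** Isolation examines one term at a time. We do not know whether time linear in $M$ is necessary for entrywise accuracy.

**Slower control.** Like the algorithm of [1], ours interrupts the evolution at intervals that shrink with $\varepsilon$. It would be useful to know how far this can be relaxed.

## Appendix A: Related Work

**Lindbladian learning.** The theorem and the overall strategy are due to Romanov et al. [1]: learn only the heavy dissipator support, then use random checks and a lookup decoder. Their Theorem E.13 already conditions on codes that detect the whole footprint and the Hamiltonian terms learned so far. We condition on detecting the unlearned terms as well. Lemma D.1 works out their footnote on direct Bell sampling, with the threshold ratios of their syndrome test. Sinha [11] also finds dissipator supports by Bell sampling, a measurement used earlier for channel characterization [17]. Chen and Yu [18] learn the full generator with $1/\varepsilon^2$ scaling.

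**Hamiltonian learning.** The recursion in [1] extends that of Hu et al. [3]. Isolation followed by Bell sampling at a random time is due to Abbas et al. [5], and the probability calculation in Lemma E.2 follows their idea. They implement isolation by averaging over Pauli conjugations. Such averaging fixes every $\mathcal D_{QQ}$, so it cannot remove the noise. Lemma C.1 supplies an implementation that does. Lemma E.3 is standard robust phase estimation [12, 13], proved here for completeness.

**QEC-enhanced metrology.** First-order analysis of rapid error correction is standard in sensing [6, 7, 10]. Two-dimensional codes that remove both known noise and unwanted Hamiltonian terms appear in [14]. Ref. [15] treats local estimation in a specified model with uncertain noise parameters. Random parity checks on Bell pairs go back to entanglement hashing [9], and our codes are entanglement-assisted stabilizer codes [16].

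## Appendix B: Preliminaries

**Parameters.** Given $\varepsilon,\delta\in(0,1)$, set

$$
J=\Big\lceil\log_2\frac2\varepsilon\Big\rceil,\quad T=2^J,\quad \eta=\frac1{24MT},\quad \tau=\frac{\eta}{16M^2},\quad \ell=\Big\lceil\ln\frac{6M}\delta\Big\rceil,\quad K=80M\ell .
$$

Then $2/\varepsilon\le T<4/\varepsilon$, and every multiple of $1/2$ is a multiple of $\tau$. Let $W=\mathcal S_H\cup\mathfrak D$, so that $I\notin W$ and $|W|\le M$. Write $\mathcal S_{D,\eta}=\{Q:a_{QQ}\ge\eta\}$.

**Paulis and Bell states.** Up to phase, $\mathcal P$ is the group $\mathbb F_2^{2n}$, and commutation is a nondegenerate bilinear form on it. Let $|\Phi_I\rangle=2^{-n/2}\sum_x|x\rangle|x\rangle$. All $n$-qubit operators and maps act on the first register. The states $|\Phi_Q\rangle=Q|\Phi_I\rangle$ form an orthonormal basis. We write $\Phi_Q$ and $\psi_t$ for the density operators of $|\Phi_Q\rangle$ and $|\psi_t\rangle$.

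**Taylor tail.** Each of $\mathcal H_P$ and $\mathcal D_{QR}$ has diamond norm at most $2$ by the triangle inequality, so $\|\mathcal L\|_\diamond\le2M$. For every state $\rho$,

$$
\big\|e^{\tau\mathcal L}\rho-\rho-\tau\mathcal L\rho\big\|_1=\Big\|\int_0^\tau(\tau-s)\,\mathcal L^2e^{s\mathcal L}\rho\,ds\Big\|_1\le2M^2\tau^2=\frac{\eta\tau}8 . \tag{B1}
$$

The same bound holds with $h_P\mathcal H_P$ in place of $\mathcal L$.

**Concentration.** For a binomial variable $X$ and $0<x<1$, the Chernoff bounds are

$$
\Pr[X\ge(1+x)\mu]\le e^{-x^2\mu/3}\ \text{ if }\mathbb EX\le\mu,\qquad
\Pr[X\le(1-x)\mu]\le e^{-x^2\mu/2}\ \text{ if }\mathbb EX\ge\mu .
$$

By Hoeffding's inequality, the average of $k$ independent $\pm1$ variables deviates from its mean by more than $1/4$ with probability at most $2e^{-k/32}$.

## Appendix C: QEC Lindbladian Reshaping

### 1. Bell-pair codes and recovery

Take any list $G_1,\dots,G_m\in\mathcal P$. Let $r(Q)\in\mathbb F_2^m$ record which $G_i$ anticommute with $Q$. Then $r(QR)=r(Q)+r(R)$, and we put $V=\ker r$. Since $(I\otimes G^{\mathsf T})|\Phi_I\rangle=G|\Phi_I\rangle$,

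$$
(G_i\otimes G_i^{\mathsf T})|\Phi_Q\rangle=G_iQG_i|\Phi_I\rangle=(-1)^{r_i(Q)}|\Phi_Q\rangle . \tag{C1}
$$

The *checks* $G_i\otimes G_i^{\mathsf T}$ are therefore commuting Pauli observables. Measuring them with outcome $\sigma$ applies the projector $\Pi_\sigma=\sum_{r(Q)=\sigma}\Phi_Q$. A *code state* is a state with $\rho=\Pi_0\rho\Pi_0$.

Fix a list $D\subseteq\mathcal P$. For $\sigma\ne0$, let $C_\sigma$ be the first element of $D$ with syndrome $\sigma$. If there is none, or if $\sigma=0$, let $C_\sigma=I$. Measuring the checks and applying $C_\sigma$ implements the channel

$$
\mathcal R(X)=\sum_\sigma C_\sigma\Pi_\sigma X\Pi_\sigma C_\sigma .
$$

For a multiple $t$ of $\tau$, *running the code for time $t$* means preparing

$$
\rho_t=(\mathcal R\circ e^{\tau\mathcal L})^{t/\tau}(\Phi_I).
$$

We say that the code *isolates* $P\ne I$ if $P\in V$ and $V\cap W\subseteq\{P\}$.

### 2. Effective evolution

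**Lemma C.1 (Evolution of an isolated term).** *Suppose that $\mathcal S_{D,\eta}\subseteq D\subseteq\mathcal S_D$, that $P\notin\mathfrak D$, and that the code isolates $P$. Then $\|\rho_t-\psi_t\|_1\le1/5$ for every multiple $t\le T$ of $\tau$, with $\psi_t$ as in Eq. (2).*

*Proof.* Let $\rho$ be a code state. A Pauli operator $A$ maps the range of $\Pi_0$ into that of $\Pi_{r(A)}$. Hence, for Pauli operators $A$ and $B$,

$$
\mathcal R(A\rho B)=\begin{cases}C_\sigma A\rho BC_\sigma,& r(A)=r(B)=\sigma,\\ 0,& r(A)\ne r(B).\end{cases}
$$

In particular $\mathcal R(\rho)=\rho$. We apply this rule to the terms of Eq. (1).

1. Since $r(P)=0$, we have $\mathcal R\mathcal H_P(\rho)=\mathcal H_P(\rho)$.
2. If $Q\in\mathcal S_H\setminus\{P\}$, then $r(Q)\ne0$, so $\mathcal R\mathcal H_Q(\rho)=0$.
3. If $Q,R\in\mathcal S_D$ are distinct, then $QR\in W\setminus\{P\}$. Thus $r(RQ)\ne0$ and $r(Q)\ne r(R)$, so $\mathcal R\mathcal D_{QR}(\rho)=0$.
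4. If $Q\in D$, then $Q$ and all $QR$ with $R\in D\setminus\{Q\}$ lie in $W\setminus\{P\}$. Thus $r(Q)$ is nonzero and is shared by no other element of $D$. It follows that $C_{r(Q)}=Q$ and $\mathcal R\mathcal D_{QQ}(\rho)=\rho-\rho=0$.

Let $w$ be the sum of the absolute values of the remaining coefficients. These are the $a_{QQ}$ with $Q\in\mathcal S_D\setminus D$. Each is below $\eta$, so $w\le M\eta$. Channels do not increase the trace norm, and therefore

$$
\|\mathcal R\mathcal L(\rho)-h_P\mathcal H_P(\rho)\|_1\le2w .
$$

Applying Eq. (B1) to both generators gives

$$
\big\|\mathcal Re^{\tau\mathcal L}(\rho)-e^{\tau h_P\mathcal H_P}(\rho)\big\|_1\le(2w+\eta/4)\,\tau .
$$

The ideal state $\psi_s=e^{sh_P\mathcal H_P}(\Phi_I)$ is a code state for every $s$, because $I,P\in V$. Consequently,

$$
\begin{aligned}
\|\rho_{s+\tau}-\psi_{s+\tau}\|_1&\le\|\mathcal Re^{\tau\mathcal L}(\rho_s-\psi_s)\|_1+\|\mathcal Re^{\tau\mathcal L}(\psi_s)-\psi_{s+\tau}\|_1\\
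&\le\|\rho_s-\psi_s\|_1+(2w+\eta/4)\,\tau .
\end{aligned}
$$

Sum over the steps, starting from $\rho_0=\psi_0$. Even the weaker bound $w\le2M\eta$ gives

$$
\|\rho_t-\psi_t\|_1\le(2w+\eta/4)\,T\le\tfrac{17}{96}<\tfrac15 .\qquad\square
$$

## Appendix D: Dissipator Structure Learning

> **Algorithm 1.** Prepare $\Phi_I$. Repeat $N=120\ell/(\eta\tau)$ times: apply $e^{\tau\mathcal L}$, measure the checks $X_i\otimes X_i$ and $Z_i\otimes Z_i$ for $1\le i\le n$ to obtain a Bell label $Q$, and apply $Q$. Return the list $D$ of nonidentity labels seen at least $90\ell$ times.

**Lemma D.1 (Heavy dissipator structure).** *With probability at least $1-\delta/3$,*

$$
\mathcal S_{D,\eta}\subseteq D\subseteq\mathcal S_{D,\eta/2}. \tag{D1}
$$

*Proof.* Each round ends exactly in $\Phi_I$, so the labels are independent and identically distributed. For $Q\ne I$, orthogonality of the Bell basis gives $\langle\Phi_Q|\mathcal L(\Phi_I)|\Phi_Q\rangle=a_{QQ}$. Let $A$ be any set of nonidentity labels. By Eq. (B1), the expected number of outcomes in $A$ is within $N\eta\tau/8=15\ell$ of $(120\ell/\eta)\sum_{Q\in A}a_{QQ}$. The expected count is therefore

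- at least $105\ell$ for each $Q$ with $a_{QQ}\ge\eta$;
- at most $75\ell$ for each $Q\in\mathcal S_D$ with $a_{QQ}<\eta/2$;
- at most $15\ell$ for all nonidentity labels outside $\mathcal S_D$ together.

Apply the Chernoff bounds with $(\mu,x)=(105\ell,1/7)$ in the first case and $(75\ell,1/5)$ in the other two. Each count falls on the wrong side of $90\ell$ with probability at most $e^{-\ell}$. There are at most $M+1$ counts, and $(M+1)e^{-\ell}\le\delta/3$. $\square$

## Appendix E: HDD Hamiltonian Learning

As in [1], an *experiment* begins with a fresh state preparation, and the QEC rounds inside it are counted separately. Clifford operations include computational-basis preparation, measurement, and classical feedback.

**Theorem E.1 (Ansatz-free HDD learning).** *Let $\mathcal L$ be as in Eq. (1), and let $\varepsilon,\delta\in(0,1)$. Given $M$ and access to $e^{t\mathcal L}$, an algorithm using only Clifford operations outputs a list of estimates $\hat h_P$, with unlisted estimates equal to zero, that satisfies the following.*

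1. *(Accuracy) With probability at least $1-\delta$, $|\hat h_P-h_P|\le\varepsilon$ for all nonidentity $P\notin\mathfrak D$.*
2. *(Total evolution time) $t_{\rm tot}=O(M\log^2(2M/\delta)/\varepsilon)$.*
3. *(Minimum evolution time) Every query has duration $\tau=\Theta(\varepsilon/M^3)$.*
4. *(Number of experiments) There are $\widetilde O(M)$ experiments, with $\widetilde O(M^4/\varepsilon^2)$ QEC rounds in total.*
5. *(Ancilla cost) It uses $n+1$ noiseless ancillas.*
6. *(Classical overhead) The classical running time and the gate count are $\widetilde O(nM^4/\varepsilon^2)$.*

We analyze the two subroutines first and then combine them. In both, the decoder uses a fixed list $D$ satisfying Eq. (D1).

### 1. Candidate identification via isolation

> **Algorithm 2.** Let $m=\lceil\log_2(2M)\rceil$. Repeat $K$ times: draw $G_1,\dots,G_m\in\mathcal P$ and $t\in\{1,\dots,T\}$ independently and uniformly, run the code for time $t$, and measure in the Bell basis. Return the set $\mathcal C$ of nonidentity outcomes.

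**Lemma E.2 (Coverage).** *With probability at least $1-\delta/3$, the set $\mathcal C$ contains every $P\notin\mathfrak D$ with $|h_P|>\varepsilon$.*

*Proof.* Fix such a $P$ and consider one trial. For $Q\in W\setminus\{P\}$, the labels $P$ and $Q$ are linearly independent over $\mathbb F_2$. Hence $r(P)$ and $r(Q)$ are independent and uniform. Since $2M\le2^m<4M$, a union bound gives

$$
\Pr[\text{the code isolates }P]\ge2^{-m}(1-M2^{-m})\ge\frac1{8M}.
$$

Because $\varepsilon<|h_P|\le1$, we have $|\sin h_P|\ge5\varepsilon/6$. Summing a geometric series and using $T\ge2/\varepsilon$,

$$
\frac1T\sum_{t=1}^T\sin^2(h_Pt)=\frac12-\frac1{2T}\operatorname{Re}\sum_{t=1}^Te^{2ih_Pt}\ge\frac12-\frac1{2T|\sin h_P|}\ge\frac15 .
$$

Given isolation, Lemma C.1 shows that the probability of outcome $P$ at time $t$ is within $1/10$ of $\sin^2(h_Pt)$. Each trial thus returns $P$ with probability at least $\frac1{8M}\cdot\frac1{10}$. All $K=80M\ell$ trials miss it with probability at most $e^{-\ell}$. There are at most $M$ targets, and $Me^{-\ell}\le\delta/3$. $\square$

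### 2. Coefficient learning via phase estimation

Fix $P\ne I$. Among the $2n$ operators $X_i,Z_i$, choose one that anticommutes with $P$ and call it $G$. Of the other $2n-1$, keep those that commute with $P$ and multiply the rest by $G$. This produces $2n-1$ independent Paulis of weight at most two, all commuting with $P$. The code they define has $V=\{I,P\}$, so it isolates $P$.

By Eq. (C1), the operators $G\otimes G^{\mathsf T}$ and $P\otimes I$ act as the Pauli matrices $Z$ and $X$ in the basis $|\Phi_I\rangle,|\Phi_P\rangle$. The Pauli observables $O_c=G\otimes G^{\mathsf T}$ and $O_s=iO_c(P\otimes I)$ therefore satisfy

$$
\operatorname{tr}(O_c\psi_t)=\cos(2h_Pt),\qquad \operatorname{tr}(O_s\psi_t)=\sin(2h_Pt). \tag{E1}
$$

> **Algorithm 3.** Let $\ell'=\lceil\ln(24K/\delta)\rceil$ and $g_{-1}=0$. For $j=0,\dots,J$:
>
> 1. Measure each of $O_c$ and $O_s$ on $k_j=32(\ell'+J-j)$ separate runs of this code for time $2^{j-1}$. Call the averages $x_j$ and $y_j$.
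> 2. Let $g_j$ be the solution of $2^jg\equiv\arg(x_j+iy_j)\pmod{2\pi}$ nearest to $g_{j-1}$. Break ties arbitrarily and set $\arg0=0$.
>
> Return $\hat h_P=g_J$.

**Lemma E.3 (Single coefficient).** *Algorithm 3 uses evolution time at most $64(\ell'+1)T$. If $P\notin\mathfrak D$, then $|\hat h_P-h_P|\le\varepsilon$ with probability at least $1-\delta/(3K)$.*

*Proof.* The evolution time is

$$
\sum_{j=0}^Jk_j2^j\le32T\sum_{u\ge0}(\ell'+u)2^{-u}=64(\ell'+1)T .
$$

By Hoeffding's inequality, all averages lie within $1/4$ of their means, except with probability

$$
\sum_{j=0}^J4e^{-k_j/32}\le8e^{-\ell'}\le\frac{\delta}{3K}.
$$

By Lemma C.1, the means lie within $1/5$ of the values in Eq. (E1). Since $1/4+1/5<1/2$, we obtain $|x_j+iy_j-e^{i2^jh_P}|<1/\sqrt2$ for every $j$. Hence $\arg(x_j+iy_j)$ is within $\pi/4<1$ of $2^jh_P$ modulo $2\pi$.

We show by induction that $|g_j-h_P|\le2^{-j}$. This holds for $j=-1$. At step $j$, some solution $g$ lies within $2^{-j}$ of $h_P$, and so within $3\cdot2^{-j}$ of $g_{j-1}$. Solutions are spaced $2\pi\cdot2^{-j}>6\cdot2^{-j}$ apart, so $g_j=g$. Finally, $2^{-J}\le\varepsilon$. $\square$

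### 3. Full learning algorithm

*Proof of Theorem E.1.* Run Algorithm 1. Stop with an empty output if $|D|>M$, which can happen only when Eq. (D1) fails. Otherwise run Algorithm 2, and then run Algorithm 3 on each of the at most $K$ elements of $\mathcal C$.

*Accuracy.* By Lemmas D.1, E.2 and E.3, each stage fails with probability at most $\delta/3$, given that the earlier stages succeeded. Suppose none fails, and let $P\notin\mathfrak D$ be nonidentity. If $P\in\mathcal C$, its estimate is accurate by Lemma E.3. Otherwise $\hat h_P=0$, and $|h_P|\le\varepsilon$ by Lemma E.2.

*Time and experiments.* The three stages use evolution times at most $120\ell/\eta$, $KT$, and $64K(\ell'+1)T$. Since $\ell'=O(\ell)$, the total is $O(M\ell^2/\varepsilon)$. Every query lasts $\tau$, so there are $t_{\rm tot}/\tau=\widetilde O(M^4/\varepsilon^2)$ rounds. The number of experiments is at most $1+K+2K\sum_jk_j=\widetilde O(M)$.

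*Ancillas and computation.* The only quantum operations besides queries are Bell-pair preparation, Pauli measurements, and Pauli gates. They are Clifford operations on the system, its $n$ partner qubits, and one reusable measurement qubit. A round measures either $O(n)$ checks of constant weight or $m$ checks of weight at most $2n$. It then performs one lookup or counter update in a search tree. Each round thus costs $\widetilde O(n)$. The at most $2K$ decoding tables cost $\widetilde O(nM)$ each. In Algorithm 3, the margin between $\pi/4$ and $1$ absorbs rounding to $O(J)$ bits. The rounds dominate the total cost, which proves item 6. $\square$

### 4. Beyond HDD at finite resolution

Let $\widehat{\mathfrak D}$ be the footprint formed from $D$ in place of $\mathcal S_D$. When Eq. (D1) holds, it lies between the footprints of $\mathcal S_{D,\eta}$ and $\mathcal S_{D,\eta/2}$, with $\eta=\Theta(\varepsilon/M)$.

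**Corollary E.4 (Balanced Kossakowski tails).** *Suppose that $|a_{QR}|\le|\mathcal S_D|\min\{a_{QQ},a_{RR}\}$ for all $Q,R\in\mathcal S_D$. Then Theorem E.1 holds with $\widehat{\mathfrak D}$ in place of $\mathfrak D$.*

*Proof.* The hypothesis $P\notin\mathfrak D$ entered only through Lemma C.1, so it suffices to prove that lemma for $P\notin\widehat{\mathfrak D}$. Cases 1, 2 and 4 of its proof are unchanged. Case 3 can fail only for the ordered pairs with $QR=P$, of which there are at most $|\mathcal S_D|$. Since $P\notin\widehat{\mathfrak D}$, each such pair has a member outside $D$, so $|a_{QR}|\le|\mathcal S_D|\eta$. Including these coefficients in $w$ gives

$$
w\le|\mathcal S_D|\,\eta+|\mathcal S_D|^2\eta\le2M\eta ,
$$

which is the bound used in the last step of that proof. $\square$
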